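\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hg}{\hat{\gamma}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}

\title{On the Convergence and Bias of Nested Monte Carlo:\\ Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinary Monte Carlo is unbiased and converges whenever its target exists. We ask when these guarantees survive for a nested expectation $\E[f(y,\E[\phi\mid y])]$, requiring them to hold for every model with given finite moments. For $f$ continuous in its second argument and $\phi\in L^p$, $1\le p\le2$, we give a necessary and sufficient condition on $f$ and the allocation of samples for nested Monte Carlo (NMC) to converge in probability. With finite variances and $f=\log$, for example, $N$ outer samples call for $\exp(\Omega(\sqrt N))$ inner samples each. For such $f$ and $p>1$, a simple guard restores almost sure convergence under every allocation, and an adaptive scheme removes the bias. For $p=1$ we characterise what any algorithm can do. No estimator is consistent on all models unless plain NMC already is, and an unbiased estimator exists if and only if $f$ is Lipschitz in its second argument, uniformly in its first. Our unbiased estimators are integrable, but may have infinite variance.
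\end{abstract}

\section{Introduction}

Monte Carlo (MC) integration can be built into general-purpose software because it asks so little of a model. If an expectation exists, then a sample mean is unbiased for it and converges to it almost surely. Many quantities, however, apply a non-linear function $f$ to one expectation inside another. In Bayesian experimental design $f$ is a logarithm \cite{goda}, and in nested probabilistic programs it is a ratio \cite{npp}. Nested Monte Carlo (NMC) handles these by drawing $N$ outer samples and $M$ inner samples for each.

Rainforth, Cornish, Yang and Wood \cite{pitfalls} asked what remains of the classical guarantees. They studied almost sure convergence along an unspecified allocation, under an ``expected continuity'' assumption that involves the unknown model. They also gave an impossibility result for unbiased estimation, subject to a sign condition on the bias. Three questions were left open: which $f$ give convergence, which allocations do, and whether bias is still unavoidable without the sign condition.

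Later work has mostly sought rates under sufficient conditions. For regular problems the best allocation is $N\propto M^2$ \cite{gordy,hong,nesting}; see also \cite{ag}. The almost sure result of \cite[Theorem~2]{nesting} holds outside an event of small probability, along an allocation that depends on the model. Randomised multilevel methods \cite{bg,mcleish,rg} remove bias under smoothness and moment assumptions. The closest such result to ours is that of Syed and Wang \cite{syed}, who obtain unbiased estimators at any depth for Lipschitz $f$ and square-integrable integrands; see \cite{sun} for recent refinements. On the negative side, Jacob and Thiery \cite{jacob} exclude unbiased estimators that are required to be non-negative, and Dembo and Peres \cite{dembo} determine which hypotheses about a single mean can be tested consistently.

We answer the three questions by conditions that are both necessary and sufficient. For continuous $f$ and inner moments of order $1\le p\le2$, a single inequality decides whether NMC converges on all models under a given allocation. It shows that the standard allocations are unsafe for both applications above, even with finite variances. We then separate the defects of NMC from those of nesting itself. When $p>1$, divergence and bias can both be removed for every continuous $f$. When $p=1$, there are obstructions that bind every algorithm, and we identify them exactly.

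\section{Problem Formulation}
\label{sec:form}

Let $\mathcal Y$ be a standard Borel space and $f\colon\mathcal Y\times\R^D\to\R$ a Borel function. A \emph{model} consists of a law $\mu$ for $y\in\mathcal Y$ and a conditional law $\kappa(\cdot\mid y)$ for the inner integrand $\phi\in\R^D$. The target is
\[
I=\E[F],\qquad\text{where}\quad F=f(y,\gamma(y)),\quad \gamma(y)=\E[\phi\mid y].
\]
For $p,r\ge1$, let $\cM_{p,r}$ be the class of models with $\E|\phi|^p<\infty$ and $\E|F|^r<\infty$. No bounds on these moments are given. Thus $\cM_{1,1}$ asks only for integrability, while $\cM_{2,2}$ is the setting of the rate theorem in \cite{pitfalls}.

We assume that each section $f(y,\cdot)$ is shared by infinitely many $y$. This is automatic if $\mathcal Y$ is infinite and $f$ ignores $y$. In general it amounts to letting $y$ carry an integer label that $f$ does not read. Only the necessity proofs use this convention.

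Draw $y_n\sim\mu$ and $\phi_{n,i}\sim\kappa(\cdot\mid y_n)$ independently for $n,i\ge1$. The NMC estimator is
\[
I_{N,M}=\frac1N\sum_{n=1}^N f(y_n,\hg_{n,M}),\qquad \hg_{n,M}=\frac1M\sum_{i=1}^M\phi_{n,i}.
\]
Almost sure statements refer to this one array, so samples are kept as $N$ and $M$ grow. A \emph{schedule} $M=m(N)$ is a non-decreasing, unbounded map $m\colon\N\to\N$. For real $s\ge0$ we put $m(s)=m(\max(1,\lceil s\rceil))$. A schedule is \emph{doubling} if $\sup_N m(2N)/m(N)<\infty$, as is the case for $m(N)=\lceil N^a\rceil$.

More generally, an \emph{estimator} is any randomised procedure that knows $f$, adaptively requests draws from $\mu$ or from $\kappa(\cdot\mid y)$ at points $y$ of its choice, and returns a real number $T$. It must halt almost surely on every model under consideration, and its decision rules may be universally measurable. It is \emph{unbiased} if $\E|T|<\infty$ and $\E T=I$. A sequence of estimators is \emph{consistent} if it converges to $I$ in probability.

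Several of our results extend to \emph{depth $d$}. There we can sample each $y_j$ given $y_{0:j-1}$, we have Borel functions $f_0,\dots,f_d$, of which all but $f_0$ may be vector valued, and
\begin{equation}\label{eq:deep}
F_d=f_d(y_{0:d}),\qquad \gamma_j=\E[F_j\mid y_{0:j-1}],\qquad F_j=f_j(y_{0:j},\gamma_{j+1})\quad(j<d).
\end{equation}
All $F_j$ are assumed integrable, and $I=\gamma_0$. NMC replaces each $\gamma_j$ recursively by an average of $N_j$ samples.

Section~\ref{sec:conv} gives the convergence criterion and the guarded estimator. Section~\ref{sec:first} treats first moments, Section~\ref{sec:bias} treats bias, and Section~\ref{sec:ex} evaluates the criterion on common choices of $f$. All proofs are in the appendices.

\section{A Criterion for Convergence}
\label{sec:conv}

Suppose that $\gamma(y)=v$, but that the inner samples suggest a value $u$ at which $s=|f(y,u)|$ is large. One such error spoils an average of about $s$ outer samples, and it is likely to occur if $y$ has probability $1/s$. At that stage NMC uses $m(s)$ inner samples. A rare outcome that hides the difference between $u$ and $v$ from this many samples contributes about $m(s)^{p-1}|u-v|^p$ to the conditional $p$th moment. Our first theorem says that this is the only obstruction to convergence.

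\begin{theorem}\label{the:crit}
Let $1\le p\le2$ and $r\ge1$, let $f(y,\cdot)$ be continuous for every $y$, and let $m$ be a schedule. Then $I_{N,m(N)}\to I$ in probability on every model in $\cM_{p,r}$ if and only if there is a constant $C$ such that, for all $y,u,v$,
\begin{equation}\label{eq:crit}
|f(y,u)|\le C\Big(1+|v|^p+|f(y,v)|^r+m\big(|f(y,u)|\big)^{p-1}|u-v|^p\Big).
\end{equation}
If \eqref{eq:crit} holds, and either $m$ is doubling or $p=1$, then the convergence is almost sure.
\end{theorem}

\begin{remark}
Expected continuity, which requires $\E|f(y_1,\hg_{1,M})-f(y_1,\gamma(y_1))|\to0$, is not necessary. Take $f=e^v$ and a $\phi$ that is independent of $y$, with finite variance and $\E e^{t\phi}=\infty$ for all $t>0$. Then $\E I_{N,M}=\infty$ for all $N$ and $M$, yet $I_{N,N}\to I$ almost surely (see Section~\ref{sec:ex}).
\end{remark}

When $p>1$, a failure of \eqref{eq:crit} can be repaired without drawing more samples. In the spirit of truncated importance sampling \cite{ionides}, we discard terms that are too large. We also discard terms that are too sensitive to the inner estimate. Put
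\[
\omega_f(y,u,h)=\sup_{|w-u|\le h}|f(y,w)-f(y,u)|,\qquad k_M=1+\log M,
\]
and define the \emph{guarded} estimator
\[
\tilde I_{N,M}=\frac1N\sum_{n=1}^N f(y_n,\hg_{n,M})\,
\one\big\{|f(y_n,\hg_{n,M})|\le k_M,\ \omega_f(y_n,\hg_{n,M},1/k_M)\le1\big\}.
\]

\begin{theorem}\label{the:guard}
Suppose that the model lies in $\cM_{p,1}$ for some $p>1$ and that, almost surely, $f(y,\cdot)$ is continuous at $\gamma(y)$. Then $\tilde I_{N,M}\to I$ almost surely as $\min(N,M)\to\infty$.
\end{theorem}

The guard does not depend on $p$ and places no restriction on the growth of $f$. It covers logarithms and ratios, extended by zero outside their domains, as well as thresholds that are hit with probability zero.

\section{Convergence Under First Moments}
\label{sec:first}

At $p=1$ the schedule drops out of \eqref{eq:crit}, so more inner samples are of no help. The next result shows that nothing else helps either.

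\begin{theorem}\label{the:first}
For a Borel $f$ and $r\ge1$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some sequence of estimators is consistent on every model in $\cM_{1,r}$.
\item[(b)] Every $f(y,\cdot)$ is continuous, and \eqref{eq:crit} holds with $p=1$.
\item[(c)] On every model in $\cM_{1,r}$, $I_{N_t,M_t}\to I$ almost surely for all deterministic non-decreasing sequences $N_t,M_t\to\infty$.
\end{enumerate}
At depth $d$, suppose that each $f_j$ with $j<d$ is continuous in its last argument and satisfies $|f_j(y_{0:j},u)|\le a_j(y_{0:j})+C|u|$ with $\E a_j<\infty$. Then NMC converges almost surely along all deterministic non-decreasing sequences $N_0(t),\dots,N_d(t)\to\infty$.
\end{theorem}

If $f$ ignores $y$, then (b) says that $f$ is continuous and grows at most linearly. In particular, no algorithm consistently estimates $\E[\gamma(y)^2]$ on all models for which this quantity and $\E|\phi|$ are finite. The need for continuity is essentially the phenomenon found in \cite{dembo} for a single mean, whereas the need for a growth bound is caused by nesting.

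\section{When the Bias of Nested Inference is Inherent}
\label{sec:bias}

We now turn to bias. No structure is imposed on the estimator, so inner and outer biases are free to cancel in ways tailored to $f$.

\begin{theorem}\label{the:bias}
Let $r\ge1$.
\begin{enumerate}
\item[(i)] There is an estimator that is unbiased on every model in $\cM_{1,r}$ if and only if there is an $L$ such that $|f(y,u)-f(y,v)|\le L|u-v|$ for all $y,u,v$.
\item[(ii)] At depth $d$, if $f_0,\dots,f_{d-1}$ satisfy this Lipschitz condition, then one estimator is unbiased on every model with integrable $F_0,\dots,F_d$.
\item[(iii)] For $g\colon\R^D\to\R$, there is an estimator that is unbiased for $g(\E\phi)$ under every integrable law of $\phi$ if and only if $g$ is locally Lipschitz.
\end{enumerate}
\end{theorem}

For example, with $f=\sqrt{|v|}$ or $f=\sin(v^2)$, NMC converges throughout $\cM_{1,1}$, but no scheme is unbiased throughout it. Part (iii) describes the full extent of the exception noted in \cite{pitfalls} for power series and Russian roulette \cite{lyne}.

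These obstructions disappear under slightly more than a first moment.

\begin{theorem}\label{the:llogl}
Fix $d$ and Borel functions $f_0,\dots,f_d$. There is one estimator that is unbiased on every model \eqref{eq:deep} such that
\begin{enumerate}
\item[(i)] $\E|F_0|<\infty$ and $\E[|F_j|\log(1+|F_j|)]<\infty$ for $1\le j\le d$;
\item[(ii)] for each $j<d$, almost surely, $f_j(y_{0:j},\cdot)$ is continuous at $\gamma_{j+1}$.
\end{enumerate}
Averages of independent runs therefore converge to $I$ almost surely.
\end{theorem}

\begin{remark}
For finite-variance models and continuous $f$, bias is thus never inherent. This is compatible with the impossibility theorem of \cite{pitfalls}, which assumes a sign condition. The estimator evaluates the oscillations $\omega_{f_j}$ and chooses its inner sample sizes adaptively, as is done for thresholds in \cite{broadie,giles}.
\end{remark}

\begin{remark}
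Requiring finite expected sampling cost changes neither theorem. Before each draw, abort with output $0$ with probability $1/2$. If the run finishes after $n$ draws, multiply its output by $2^n$. This preserves $\E T$ and $\E|T|$ and uses at most one draw on average. We make no claim of finite variance.
\end{remark}

\section{Worked Examples}
\label{sec:ex}

We evaluate the criterion for finite variances and functions that ignore $y$. Where a domain is restricted, we consider only models in which $\phi$ takes values in that domain.

\begin{corollary}\label{cor:ex}
For each $f$ below, $I_{N,m(N)}$ is consistent on all models in $\cM_{2,2}$ if and only if the stated bound holds for some $c>0$ and all large $N$.
\begin{center}
\begin{tabular}{lll}
\toprule
$f(v)$ & domain & inner samples required\\
\midrule
$|v|^q$, $q>0$ & $\R$ & $m(N)\ge cN^{1-2/q}$\\
$e^v$ & $\R$ & $m(N)\ge cN/\log^2N$\\
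$1/v$ & $(0,\infty)$ & $m(N)\ge cN^2$\\
$\log v$ & $(0,\infty)$ & $m(N)\ge e^{c\sqrt N}$\\
$v_1/v_2$ & $(0,\infty)^2$ & no schedule suffices\\
\bottomrule
\end{tabular}
\end{center}
Moreover, for $f=\log$, every polynomially bounded schedule fails on some model with $0<\phi\le2$ and $\E|F|^r<\infty$ for all $r$.
\end{corollary}

The allocation $N=M^2$ is therefore safe for $|v|^q$ exactly when $q\le4$, and is unsafe for $e^v$. The allocation $N=M$ gives almost sure convergence for all powers and for $e^v$, but is unsafe for the logarithm. These statements concern a class of models. A particular model may behave much better, as in the experiments of \cite{pitfalls,nesting}. The guarded estimator converges in every row of the table under every schedule.

\section{Conclusions}

For continuous $f$ and $1\le p\le2$, inequality \eqref{eq:crit} determines which allocations make NMC a general-purpose method. For $p>1$, its failures and its bias can be removed by changing the estimator. For $p=1$, plain NMC is consistent for every $f$ that admits a consistent method, and the bias is removable exactly for Lipschitz $f$. We have not obtained an exact criterion for NMC when $p>2$, when $p>1$ and $f$ is discontinuous, or at depth greater than one. For system designers, the main lesson is that increasing the inner budget on a fixed schedule does not by itself make nested inference safe.

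\appendix

\section{Proof of the Convergence Criterion (Theorem~\ref{the:crit})}

\subsection{Necessity}
\label{app:nec}

Suppose that \eqref{eq:crit} fails. Choose distinct points $x_0,x_1,\ldots\in\mathcal Y$ and vectors $u_j,v_j$ such that, with $s_j=|f(x_j,u_j)|$ and $M_j=m(s_j)$,
\begin{equation}\label{eq:bad}
s_j\ge2^{j+1}\big(1+|v_j|^p+|f(x_j,v_j)|^r+M_j^{p-1}|u_j-v_j|^p\big),\qquad j\ge1.
\end{equation}
Give $x_j$ probability $1/s_j$. Put the remaining mass, which is at least $1/2$, on $x_0$, and let $\phi$ equal a constant $u_0$ there. At $x_j$ let
\[
\phi=u_j+2M_j(v_j-u_j)B,\qquad B\sim\mathrm{Bernoulli}\big(1/(2M_j)\big).
\]
Then $\gamma(x_j)=v_j$ and $\E[|\phi-v_j|^p\mid x_j]\le3M_j^{p-1}|u_j-v_j|^p$. By \eqref{eq:bad}, the model lies in $\cM_{p,r}$.

Take $N=\lceil s_j\rceil$, so that $m(N)=M_j$. Let $Z_1,\dots,Z_N$ be the terms averaged by NMC, and let $Z_1',\dots,Z_N'$ be independent copies. Since $(1-1/(2M_j))^{M_j}\ge1/2$, the event
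\[
Z_n=f(x_j,u_j),\qquad Z_n'=f(x_0,u_0)
\]
has probability at least $1/(4s_j)$. For large $j$ it implies $|Z_n-Z_n'|>N/3$. L\'evy's inequality for independent symmetric variables gives
\[
2\Pr\Big(\Big|\sum_{n\le N}(Z_n-Z_n')\Big|>\frac N3\Big)\ge\Pr\Big(\max_{n\le N}|Z_n-Z_n'|>\frac N3\Big)\ge1-e^{-1/4}.
\]
Hence $I_{N,m(N)}$ does not converge in probability to any constant.

\subsection{Control of the inner errors}

Write $\xi=\phi-\gamma(y)$, $\xi_{n,i}=\phi_{n,i}-\gamma(y_n)$, $\sigma(y)=\E[|\xi|^p\mid y]$ and
\[
X_{n,M}=\frac1M\max_{l\le M}\Big|\sum_{i\le l}\xi_{n,i}\Big|^p\ \ge\ M^{p-1}|\hg_{n,M}-\gamma(y_n)|^p.
\]
Below, $c$ denotes constants depending only on $p$ and $D$. The Burkholder--Davis--Gundy inequality states that
$\E\max_l|\sum_{i\le l}\zeta_i|^q\le c_q\E(\sum_i|\zeta_i|^2)^{q/2}$
for independent centred $\zeta_i$ and $q\ge1$. Since $p\le2$, we also have $(\sum|\zeta_i|^2)^{p/2}\le\sum|\zeta_i|^p$. Taking $q=p$ and $q=2p$ gives
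\begin{equation}\label{eq:bdg}
\E[X_{1,M}\mid y_1=y]\le c\,\sigma(y),\qquad
\E[X_{1,M}^2\mid y_1=y]\le c\Big(\sigma(y)^2+\frac{\E[|\xi|^{2p}\mid y]}{M}\Big).
\end{equation}
The same bounds apply with any conditionally centred variable in place of $\xi$.

\begin{lemma}\label{lem:ui}
$\eta(K):=\sup_M\E(X_{1,M}-K)^+\to0$ as $K\to\infty$.
\end{lemma}

\begin{proof}
Write $\xi=\xi'+\xi''$, where $\xi'$ and $\xi''$ are the conditionally centred versions of $\xi\one\{|\xi|\le b\}$ and $\xi\one\{|\xi|>b\}$. The corresponding maxima satisfy $X\le2(X'+X'')$. By \eqref{eq:bdg}, uniformly in $M$,
\[
\E(X')^2\le cb^{2p},\qquad \E X''\le c\,\E[|\xi|^p\one\{|\xi|>b\}].
\]
Thus $\eta(K)\le cb^{2p}/K+c\,\E[|\xi|^p\one\{|\xi|>b\}]$. Let $K\to\infty$ and then $b\to\infty$.
\end{proof}

\begin{lemma}\label{lem:as}
If $m(2N)\le\lambda m(N)$ for all $N$, then for each $K>0$, almost surely,
\[
\limsup_{N\to\infty}\frac1N\sum_{n\le N}(X_{n,m(N)}-\lambda K)^+\le2\lambda\,\eta(K).
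\]
\end{lemma}

\begin{proof}
Put $m_k=m(2^k)$. For $2^{k-1}<N\le2^k$ we have $X_{n,m(N)}\le\lambda X_{n,m_k}$. It therefore suffices to prove
\begin{equation}\label{eq:dyadic}
\limsup_k\,2^{-k}\sum_{n\le2^k}(X_{n,m_k}-K)^+\le\eta(K)\quad\text{almost surely.}
\end{equation}
We use a truncation of Baum--Katz type \cite{bk} at both levels. For any positive sequence with $b_{k+1}\ge2b_k$ and any $x\ge0$,
\begin{equation}\label{eq:geo}
\sum_k\Big(b_k\one\{x>b_k\}+\frac{x^2}{b_k}\one\{x\le b_k\}\Big)\le4x.
\end{equation}
This applies to $2^k$ and to $T_k=2^km_k$. Call row $n$ \emph{good at stage $k$} if $\sigma(y_n)\le2^k$ and $|\xi_{n,i}|^p\le T_k$ for all $i\le m_k$. The probability that some row $n\le2^k$ is not good is at most
\[
2^k\Pr(\sigma>2^k)+T_k\Pr(|\xi|^p>T_k),
\]
which is summable by \eqref{eq:geo}. So, almost surely, all these rows are good for all large $k$.

On a good row, $\xi_{n,i}=\bar\xi_{n,i}+\theta(y_n)$. Here $\bar\xi$ is the conditionally centred version of $\xi\one\{|\xi|^p\le T_k\}$, and $\theta(y)=-\E[\xi\one\{|\xi|^p>T_k\}\mid y]$. Since $|\theta|\le\sigma T_k^{-(p-1)/p}$, on such a row
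\[
m_k^{p-1}|\theta|^p\le\sigma\,(\sigma/2^k)^{p-1}\le\sigma.
\]
Applying \eqref{eq:bdg} to $\bar\xi$ and integrating over $\{\sigma\le2^k\}$ now gives
\[
2^{-k}\,\E[X_{1,m_k}^2\one\{\text{good}\}]
\le c\Big(\frac{\E[\sigma^2\one\{\sigma\le2^k\}]}{2^k}+\frac{\E[|\xi|^{2p}\one\{|\xi|^p\le T_k\}]}{T_k}\Big).
\]
This is again summable by \eqref{eq:geo}. The rows are independent, so the averages
\[
2^{-k}\sum_{n\le2^k}(X_{n,m_k}-K)^+\one\{n\text{ is good at stage }k\}
\]
have summable variances. Their means are at most $\eta(K)$. Chebyshev's inequality and the Borel--Cantelli lemma give \eqref{eq:dyadic}.
\end{proof}

\subsection{Sufficiency}
\label{app:suf}

Assume \eqref{eq:crit} with $C\ge1$. For a given $N$, put
\begin{align*}
F^{(n)}&=f(y_n,\gamma(y_n)),&\hat F^{(n)}&=f(y_n,\hg_{n,m(N)}),\\
H_n&=1+|\gamma(y_n)|^p+|F^{(n)}|^r,&W_n&=C(H_n+X_{n,m(N)}).
\end{align*}
The $H_n$ are i.i.d.\ and integrable, and $|F^{(n)}|\le W_n$. We claim that
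\begin{equation}\label{eq:barrier}
W_n<N\quad\Longrightarrow\quad|\hat F^{(n)}|\le W_n.
\end{equation}
Let $u$ move along the segment from $\gamma(y_n)$ to $\hg_{n,m(N)}$. Whenever $|f(y_n,u)|\le N$, inequality \eqref{eq:crit} and the monotonicity of $m$ give $|f(y_n,u)|\le W_n$. So the continuous function $|f(y_n,\cdot)|$ starts at a value at most $W_n$ and takes no value in $(W_n,N]$ on the segment. This proves \eqref{eq:barrier}.

Let $U_N(K)=N^{-1}\sum_{n\le N}(W_n-K)^+$. If $N\ge2K$ and $U_N(K)<1/2$, then every $W_n<N$. In that case $|\hat F^{(n)}-F^{(n)}|\le2W_n$ for all $n\le N$, and so
\begin{equation}\label{eq:split}
\frac1N\sum_{n\le N}|\hat F^{(n)}-F^{(n)}|\le\frac1N\sum_{n\le N}\min\big(|\hat F^{(n)}-F^{(n)}|,2K\big)+2U_N(K).
\end{equation}
The first term on the right tends to zero almost surely. Indeed, for each $\ell$ it is eventually bounded by the average of the i.i.d.\ variables
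\[
\sup_{M\ge\ell}\min\big(|f(y_n,\hg_{n,M})-F^{(n)}|,2K\big).
\]
Their common mean tends to zero as $\ell\to\infty$, by the conditional strong law, continuity and bounded convergence. We also have $N^{-1}\sum_{n\le N}F^{(n)}\to I$ almost surely.

By Lemma~\ref{lem:ui}, $\sup_N\E U_N(K)\to0$ as $K\to\infty$. Markov's inequality and \eqref{eq:split} then give convergence in probability. If $m$ is doubling, Lemma~\ref{lem:as} and the strong law applied to $(H_n-K)^+$ give $\lim_K\limsup_NU_N(K)=0$ almost surely, and \eqref{eq:split} gives almost sure convergence. Almost sure convergence for $p=1$ is proved in Appendix~\ref{app:slln}.\qed

\section{Proof of Guarded Convergence (Theorem~\ref{the:guard})}

We may assume $p\le2$. Let $\tilde F_M$ be the term of $\tilde I_{N,M}$ with $n=1$, and drop the row index. If $|\hg_M-\gamma|\le1/k_M$, the oscillation test ensures $|\tilde F_M|\le|F|+1$. Otherwise the size test ensures $|\tilde F_M|\le k_M\le k_M^{p+1}|\hg_M-\gamma|^p$. Splitting the values of $M$ into dyadic blocks,
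\[
\sup_M|\tilde F_M|\le|F|+1+2^p\sum_{j\ge0}(1+j)^{p+1}2^{-j(p-1)}X_{1,2^j}.
\]
The right side is integrable by \eqref{eq:bdg}. Almost surely $\hg_M\to\gamma$ and $f(y,\cdot)$ is continuous at $\gamma$, so both tests are eventually passed and $\tilde F_M\to F$. By dominated convergence, $\varepsilon_\ell:=\E\sup_{M\ge\ell}|\tilde F_M-F|\to0$. The strong law over rows gives $\limsup_{\min(N,M)\to\infty}|\tilde I_{N,M}-I|\le\varepsilon_\ell$ almost surely for each $\ell$.\qed

\section{Proof of the First-Moment Equivalence (Theorem~\ref{the:first})}

The implication (c)$\Rightarrow$(a) is immediate. Under (b), taking $v=\gamma(y)$ in \eqref{eq:crit} gives
\[
|f(y,u)|\le C(1+2|\gamma(y)|+|F|^r)+C|u|.
\]
So (b)$\Rightarrow$(c) follows from the statement at depth $d$, which we prove first.

\subsection{The strong law at depth $d$}
\label{app:slln}

Index the samples by an infinite tree whose level-$j$ nodes are words $\alpha=(i_0,\dots,i_j)$ of positive integers. Let $y_\alpha$ be the sampled path ending at $\alpha$. At time $t$, NMC uses the level-$j$ nodes in $A_j(t)=\prod_{l\le j}\{1,\dots,N_l(t)\}$. The set $A_{-1}(t)$ consists of the root.

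\begin{lemma}\label{lem:tree}
Let $G(y_{0:j})$ be integrable and $\bar G=\E[G\mid y_{0:j-1}]$. Almost surely,
\[
R_t(G):=\avg_{\beta\in A_{j-1}(t)}\Big|\avg_{i\le N_j(t)}G(y_{\beta i})-\bar G(y_\beta)\Big|\to0
\qquad\text{and}\qquad\avg_{\alpha\in A_j(t)}G(y_\alpha)\to\E G.
\]
\end{lemma}

\begin{proof}
We adapt the classical reverse martingale proof of the strong law. Let $\Gamma_t$ be the group of tree automorphisms that permute the first $N_l(t)$ child labels at each node of $A_{l-1}(t)$, for $0\le l\le j$, and leave all other labels unchanged. These groups are finite, increase with $t$, and preserve the law of the samples. Their invariant $\sigma$-fields $\mathcal G_t$ decrease, and conditioning on $\mathcal G_t$ is averaging over $\Gamma_t$.

The variable $R_t$ is $\mathcal G_t$-measurable. A uniform element of $\Gamma_{t+1}$ maps a given $\beta\in A_{j-1}(t)$ to a uniform node of $A_{j-1}(t+1)$. Given that node, it maps each $\beta i$ with $i\le N_j(t)$ to a uniform one of its first $N_j(t+1)$ children. Jensen's inequality therefore gives $\E[R_t\mid\mathcal G_{t+1}]\ge R_{t+1}$. So $R_t$ is a non-negative reverse submartingale and converges almost surely.

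The conditional $L^1$ law of large numbers and dominated convergence give $\E R_t\to0$, so the limit is zero by Fatou's lemma. The average of $G$ over $A_j(t)$ differs from that of $\bar G$ over $A_{j-1}(t)$ by at most $R_t$, and the second claim follows by induction on $j$.
\end{proof}

Let $e_j(t)$ be the average over $A_{j-1}(t)$ of the absolute error in the NMC estimate of $\gamma_j$. Then $e_d=R_t(F_d)\to0$ almost surely. For $j<d$ and $K>C$, define
\[
h_K(y_{0:j})=\sup_u\big\{|f_j(y_{0:j},u)-F_j|-K|u-\gamma_{j+1}|\big\}\ge0.
\]
By continuity the supremum can be taken over rational $u$, so $h_K$ is measurable. With $H=a_j+C|\gamma_{j+1}|+|F_j|$, the expression in braces is at most $H-(K-C)|u-\gamma_{j+1}|$. Thus $h_K\le H$, which is integrable, and only those $u$ within $H/(K-C)$ of $\gamma_{j+1}$ matter. Continuity gives $h_K\to0$, and hence $\E h_K\to0$. Now
\[
e_j(t)\le R_t(F_j)+\avg_{\alpha\in A_j(t)}h_K(y_\alpha)+Ke_{j+1}(t).
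\]
If $e_{j+1}\to0$ almost surely, Lemma~\ref{lem:tree} gives $\limsup_te_j\le\E h_K$ for every integer $K>C$, so $e_j\to0$ almost surely. Backward induction reaches $e_0$, the error in $I$.

\subsection{Changes that an estimator cannot see}
\label{app:hidden}

We iterate the observation of Bahadur and Savage \cite{bs} that a rare atom can move a mean unnoticed. For models $P=(\mu,\kappa)$ and $Q=(\mu',\kappa')$, let
\[
\rho(P,Q)=\|\mu-\mu'\|_{\rm TV}+\sup_y\|\kappa(\cdot\mid y)-\kappa'(\cdot\mid y)\|_{\rm TV}.
\]
By coupling the first $n$ draws, the laws of an estimator under $P$ and $Q$ differ in total variation by at most $n\rho(P,Q)+\Pr_P(\text{more than $n$ draws})$. The law of an estimator is therefore continuous in the model.

A \emph{hidden family} with increments $\delta_0,\delta_1,\ldots\ge0$ is a family of models $P_S$, indexed by all $S\subseteq\N$, such that
\begin{enumerate}
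\item[(H1)] $\rho(P_S,P_{S\cap[1,n]})\le2^{-n}$ for all $S$ and $n$;
\item[(H2)] $|I(P_{S\cup\{n\}})-I(P_S)|\ge\delta_{|S|}$ whenever $S$ is finite and $n$ exceeds all its elements.
\end{enumerate}

\begin{lemma}\label{lem:hidden}
Suppose that a class of models contains a hidden family. If $\inf_i\delta_i>0$, no sequence of estimators is consistent on the class. If $\sum_i\delta_i=\infty$, no estimator is unbiased on the class.
\end{lemma}

\begin{proof}
We choose $n_1<n_2<\cdots$ in turn, and put $S_i=\{n_1,\dots,n_i\}$, $P_i=P_{S_i}$ and $P_\infty=P_{\{n_1,n_2,\dots\}}$. By (H1), taking $n_{i+1}$ large places both $P_{i+1}$ and $P_\infty$ in any prescribed neighbourhood of $P_i$.

Suppose that $(T_k)$ is consistent and $\delta=\inf_i\delta_i>0$. Given $P_i$, choose $k_i>i$ such that the event $|T_{k_i}-I(P_i)|<\delta/4$ has probability above $3/4$ under $P_i$. Choose $n_{i+1}$ so large that it has probability above $2/3$ under $P_\infty$. Consistency at $P_\infty$ forces $|I(P_i)-I(P_\infty)|<\delta/2$ for all large $i$, which contradicts (H2).

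Now suppose that $T$ is unbiased and $\sum_i\delta_i=\infty$. The functions
\[
J^\pm(P)=\E_PT^\pm=\sup_b\E_P\min(T^\pm,b)
\]
are finite and lower semicontinuous on the class. Choose $n_{i+1}$ so large that $J^\pm(Q)\ge J^\pm(P_i)-2^{-i}$ for $Q=P_{i+1}$ and $Q=P_\infty$. Put $\Delta^\pm=J^\pm(P_{i+1})-J^\pm(P_i)$. Since $J^+-J^-=I$,
\[
\Delta^++\Delta^-=|\Delta^+-\Delta^-|+2\min(\Delta^+,\Delta^-)\ge\delta_i-2^{1-i}.
\]
Hence $\E_{P_i}|T|\to\infty$. But $\E_{P_\infty}|T|\ge\E_{P_i}|T|-2$ for every $i$, so $T$ is not integrable under $P_\infty$.
\end{proof}

We will use the following construction three times. Fix a countably supported $\mu$, starting values $a(y)$, and a list of \emph{moves} $(z_i,h_i)\in\mathcal Y\times\R^D$. For $S=\{n_1<n_2<\cdots\}$, let $P_S$ have outer law $\mu$ and, at $y$, the inner integrand
\begin{equation}\label{eq:moves}
\phi=a(y)+\sum_{i\le|S|:\ z_i=y}2^{n_i}h_iB_i,\qquad B_i\sim\mathrm{Bernoulli}(2^{-n_i})\text{ independent}.
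\end{equation}
Then (H1) holds, the $i$th move adds $h_i$ to $\gamma(z_i)$, and $\E|\phi|\le\E|a(y)|+\sum_i\mu(z_i)|h_i|$.

\subsection{Proof that (a) implies (b)}

Suppose that $f(x,\cdot)$ is discontinuous at $v$. Choose $\delta>0$ and $u_j$ with $|u_j-v|\le2^{-j}$ and $|f(x,u_j)-f(x,v)|\ge\delta$. Let $\mu$ be the point mass at $x$, and use \eqref{eq:moves} to move the mean along $v,u_1,v,u_2,\dots$. This path has finite length, so we obtain a hidden family in $\cM_{1,r}$ with all increments equal to $\delta$. By Lemma~\ref{lem:hidden}, (a) fails.

Suppose instead that \eqref{eq:crit} fails for $p=1$. Choose $x_n,u_n,v_n,s_n$ as in \eqref{eq:bad}, with also $s_n\ge2|f(x_0,0)|$. In $P_\emptyset$ all mass is on $x_0$, with $\phi=u_n$ at $x_n$ for $n\ge1$ and $\phi=0$ elsewhere. For $S=\{n_1<n_2<\cdots\}$, obtain $P_S$ by making the following change for each $i\le|S|$.
\begin{itemize}
\item If $i$ is odd, transfer mass $1/s_{n_i}$ from $x_0$ to $x_{n_i}$.
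\item If $i$ is even, put $n=n_{i-1}$ and replace $\phi$ at $x_n$ by $u_n+2^{n_i}(v_n-u_n)B$, where $B\sim\mathrm{Bernoulli}(2^{-n_i})$.
\end{itemize}
The $i$th change has size at most $2^{-n_i}$ in $\rho$, which gives (H1). Each change alters $I$ by at least $1/2$, since $|f(x_0,0)|$ and $|f(x_n,v_n)|$ are at most $s_n/2$. Moreover, $\E|\phi|\le\sum_n(|v_n|+2|u_n-v_n|)/s_n<\infty$. All but at most one of the points $x_n$, $n\ge1$, with positive mass have inner mean $v_n$, so $\E|F|^r<\infty$ by \eqref{eq:bad}. The family lies in $\cM_{1,r}$, and (a) fails by Lemma~\ref{lem:hidden}.\qed

\section{Proof of the Bias Characterisation (Theorem~\ref{the:bias})}

\subsection{Necessity}

We move back and forth across steep parts of $f$, as in Josephy's characterisation of the maps that preserve bounded variation \cite{josephy}.

For (i), suppose that no $L$ exists. Choose distinct $x_0,x_1,\dots$ and vectors $u_j\ne v_j$ with
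\[
|f(x_j,u_j)-f(x_j,v_j)|\ge2^j|u_j-v_j|,\qquad j\ge1.
\]
Give $x_j$ the mass
\[
t_j=\frac{2^{-j}}{1+|u_j|+|v_j|+|f(x_j,u_j)|^r+|f(x_j,v_j)|^r},
\]
and put the rest on $x_0$. Start from $a(x_j)=u_j$, with $a=0$ elsewhere. For $j=1,2,\dots$ in turn, list $k_j=\lceil2^{-j}/(t_j|u_j-v_j|)\rceil$ moves at $x_j$ that carry the mean alternately to $v_j$ and back to $u_j$.

In every resulting model \eqref{eq:moves} we have $\gamma(x_j)\in\{u_j,v_j\}$, so $\E|F|^r<\infty$. Also
\[
\E|\phi|\le\sum_jt_j\big(|u_j|+k_j|u_j-v_j|\big)\le3\sum_j2^{-j}<\infty.
\]
The increments belonging to $x_j$ sum to at least $k_jt_j2^j|u_j-v_j|\ge1$. Hence $\sum_i\delta_i=\infty$, and Lemma~\ref{lem:hidden} excludes an unbiased estimator.

For (iii), suppose that $g$ is Lipschitz on no neighbourhood of $v$. Choose $u_j\ne v_j$ within $2^{-j}$ of $v$ with $|g(u_j)-g(v_j)|\ge2^j|u_j-v_j|$. Let the mean make $\lceil2^{-j}/|u_j-v_j|\rceil$ round trips between $u_j$ and $v_j$, and then move to $u_{j+1}$. This path has finite length, while $g$ has infinite variation along it. Apply \eqref{eq:moves} and Lemma~\ref{lem:hidden} with a single outer point.

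\subsection{Sufficiency}

We use randomised telescoping \cite{mcleish,rg} in the following form.

\begin{lemma}\label{lem:debias}
Suppose that estimators $U_k$ and numbers $c_k\to I$ satisfy $\sum_k\E|U_k-c_k|<\infty$ and $\sum_k|c_k-c_{k-1}|<\infty$, where $U_0=c_0=0$. Choose $k\ge1$ with probability $2^{-k}$ and return $T=2^k(U_k-U_{k-1})$. Then $T$ is unbiased.
\end{lemma}

\begin{proof}
By the triangle inequality, $\E|T|=\sum_k\E|U_k-U_{k-1}|<\infty$. Hence $\E T=\lim_k\E U_k=I$.
\end{proof}

Let $[x]_k$ be the projection of $x$ onto the ball of radius $k$ about the origin. Note that
\begin{equation}\label{eq:radial}
\sum_{k\ge1}\big|[x]_k-[x]_{k-1}\big|=|x|.
\end{equation}

We prove (ii), which contains sufficiency in (i). Put $b_j=f_j(y_{0:j},0)$ for $j<d$, and $b_d=F_d$. These are integrable, since $|b_j|\le|F_j|+L|\gamma_{j+1}|$. Replace each $f_j$ by $f_j-b_j+[b_j]_k$, and let $c_k$ be the resulting nested expectation. The new functions are still $L$-Lipschitz, so backward induction gives
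\[
|c_k-c_{k-1}|\le\sum_{j=0}^dL^j\,\E\big|[b_j]_k-[b_j]_{k-1}\big|,\qquad
|c_k-I|\le\sum_{j=0}^dL^j\,\E\big|[b_j]_k-b_j\big|.
\]
Thus $c_k\to I$, and its increments are absolutely summable by \eqref{eq:radial}.

With $\Lambda=\sum_{j=0}^dL^j$, every integrand of the modified problem is bounded by $k\Lambda$. Let $U_k$ be NMC for that problem with $4^k$ samples at each level. Its mean absolute errors at the successive levels satisfy $e_j\le k\Lambda2^{-k}+Le_{j+1}$, with $e_{d+1}=0$. So $\E|U_k-c_k|\le k\Lambda^22^{-k}$, and Lemma~\ref{lem:debias} applies.

For (iii), put $c_k=g(\E[\phi]_k)$ for $k\ge1$, where $\E[\phi]_k$ is the mean of $[\phi]_k$. These means lie in the ball of radius $\E|\phi|$, on which $g$ is Lipschitz. By \eqref{eq:radial}, the increments of $c_k$ are absolutely summable, and $c_k\to g(\E\phi)$. Let $L_k\ge1$ be a Lipschitz constant for $g$ on the ball of radius $k$. Let $U_k$ be $g$ applied to the average of $\lceil(2^kkL_k)^2\rceil$ copies of $[\phi]_k$. Then $\E|U_k-c_k|\le2^{-k}$, and Lemma~\ref{lem:debias} applies.\qed

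\section{Proof of Unbiasedness Beyond First Moments (Theorem~\ref{the:llogl})}

Let $\Psi(x)=x\log(1+x)$. For $1\le j\le d$ put
\[
B_j=\sum_{l=j}^d\E[\Psi(|F_l|)\mid y_{0:j-1}],
\]
and set $B_{d+1}=0$. Each $B_j$ is integrable. Call an estimate \emph{$K$-accurate} if its error exceeds $1/K$ with probability at most $1/K$.

For all integers $K\ge1$ we construct two procedures that do not depend on the model. For almost every input path they halt almost surely, and
\begin{itemize}
\item $\mathsf{Val}_j(y_{0:j},K)$, for $0\le j\le d$, is $K$-accurate for $F_j$ whenever $B_{j+1}\le K$;
\item $\mathsf{Mean}_j(y_{0:j-1},K)$, for $1\le j\le d$, is $K$-accurate for $\gamma_j$ whenever $B_j\le K$.
\end{itemize}
The construction is by backward induction. To start it, $\mathsf{Val}_d$ returns $F_d$ exactly.

\paragraph{From $\mathsf{Val}_j$ to $\mathsf{Mean}_j$.}
The laws with $\E\Psi(|X|)\le K$ are uniformly integrable. By truncation, there is an $n=n(K)$ such that, under any of them, an average of $n$ draws is within $1/(2K)$ of its mean with probability at least $1-1/(3K)$. Draw $n$ values of $y_j$, run $\mathsf{Val}_j$ on each with parameter $K'=3nK^2$, and average the results.

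Suppose that $B_j\le K$. Since $\E[B_{j+1}\mid y_{0:j-1}]\le K$, the probability that some draw has $B_{j+1}>K'$ is at most $nK/K'=1/(3K)$. The probability that some other draw is evaluated with error above $1/K'$ is at most $n/K'\le1/(3K)$. As $1/K'\le1/(2K)$, the average is $K$-accurate.

\paragraph{From $\mathsf{Mean}_{j+1}$ to $\mathsf{Val}_j$.}
For $i=1,2,\dots$, compute $u_i=\mathsf{Mean}_{j+1}(y_{0:j},2^iK)$. Stop at the first $i$ for which
\[
\omega_{f_j}\big(y_{0:j},u_i,2^{-i}/K\big)\le1/K,
\]
and return $f_j(y_{0:j},u_i)$.

Since $B_{j+1}<\infty$, the estimate $u_i$ is $2^iK$-accurate for all large $i$. By Borel--Cantelli, $u_i\to\gamma_{j+1}$ almost surely. Continuity at $\gamma_{j+1}$ makes the oscillation tend to zero, so the procedure halts. If $B_{j+1}\le K$, then with probability at least $1-1/K$ we have $|u_i-\gamma_{j+1}|\le2^{-i}/K$ for every $i$. On this event the stopping rule ensures an error of at most $1/K$.

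\paragraph{Removing the bias.}
Let $c_k$ be the mean of $[F_0]_k$. Then $c_k\to I$, and $\sum_k|c_k-c_{k-1}|\le\E|F_0|$ by \eqref{eq:radial}. Let $U_k$ be the average of $4^k$ independent copies of $[\mathsf{Val}_0(y_0,2^k)]_k$, each with a fresh $y_0$. By Markov's inequality, $\Pr(B_1>2^k)\le2^{-k}\E B_1$. Adding the sampling error, the tolerance of $\mathsf{Val}_0$ and the contribution of its failures gives
\[
\E|U_k-c_k|\le k2^{-k}+2^{-k}+2k(1+\E B_1)2^{-k}.
\]
This is summable, so Lemma~\ref{lem:debias} yields an unbiased estimator. The last assertion of the theorem is the ordinary strong law applied to its independent runs.\qed

\end{document}
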